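\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Single-letter trade-offs of bits, qubits and ebits over low-noise
channels, away from the classical corner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rates $(C,Q,E)$ of classical communication, quantum communication
and entanglement consumption that a quantum channel supports. Hsieh and Wilde
described these rates by a regularized formula. We remove the regularization
from most of the region when the noise is weak. Let $d$ be the input dimension
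and $1-\gamma$ the largest eigenvalue of the Choi state. For every channel with
$\gamma$ below a threshold depending on $d$, the formula for the supporting
planes is additive on tensor powers, except possibly for directions within
$o(\gamma\ln(1/\gamma))$ of the one that gives the Holevo information. If the
noise also satisfies a nondegeneracy condition, then for each $\delta>0$ and
sufficiently small $\gamma$, a triple with $Q+E\geq\delta$ or
$C\leq\ln d-\delta$ is achievable exactly when it lies in the one-letter region.
The condition holds for all low-noise qubit-to-qubit channels, and for an open
set in every dimension that contains the low-noise depolarizing channels. In the
remaining corner we prove only that the one-letter region is accurate to
$O(\gamma)$. The noise thresholds that the proof provides are very small.
\end{abstract}

\section{Introduction}

A noisy quantum channel can carry classical messages and quantum states at the
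same time, and shared entanglement can raise both rates. Devetak and Shor found
the trade-off between bits and qubits \cite{DS}, Shor the one between bits and
ebits \cite{Shor}, and Devetak, Harrow and Winter the one between qubits and
ebits \cite{DHW}. Hsieh and Wilde united these results in a three-dimensional
capacity region \cite{HW}. Their formula optimizes over arbitrarily many channel
uses, so it does not by itself let one evaluate the region.

One use suffices for some channels with an exact algebraic structure. Examples
are the erasure and dephasing channels \cite{HW,WH} and the Hadamard channels,
whose complements break entanglement \cite{BHTW}. One use does not suffice in
general. Coherent information is superadditive for a sufficiently noisy
depolarizing channel \cite{DSS}. Moreover, Zhu \textit{et al.} showed that a
trade-off region can be superadditive even when its endpoints are additive
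\cite{ZZS,ZZHS}.

Much more is known about the endpoints. The entanglement-assisted capacity is
single-letter \cite{BSST}. So is the classical capacity of depolarizing channels
\cite{King} and of qubit channels \cite{Wu}. Leditzky, Leung and Smith determined
the quantum capacity of low-noise channels to leading order \cite{LLS}. The
closest earlier work is that of Bhalerao \textit{et al.}, who proved that the
quantum capacity is exactly single-letter in a neighborhood of the identity
channel \cite{Low}. They compare every input with the tensor power of one optimal
state. A trade-off code, however, uses many different optimal states, and no
single tensor power is a tight reference for all of them.

In this article, we prove that the Hsieh--Wilde region of a sufficiently
low-noise channel with nondegenerate noise is single-letter outside an
arbitrarily small corner around the classical capacity point. This determines
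Shor's curve and the Devetak--Shor curve outside that corner. It applies to every
sufficiently low-noise qubit-to-qubit channel.

The main tool is a lower bound on the entropy of the environment. As in the
proofs for dephasing and Hadamard channels \cite{DS,BHTW}, we condition each
input on measurements of the earlier outputs. Those proofs prepare the
environment's state from the outcomes, which is impossible here. We instead write
that state as a mixture of products of Hermitian operators that need not be
positive, and we estimate the mixture in a Hilbert--Schmidt norm. From
Ref.~\cite{Low} we take the idea of controlling the environment by a weighted
Hilbert--Schmidt norm while modifying the state only on the receiver's side. Our
weights adapt to the outcomes. As a result, only correlations between channel
uses contribute to the error.

The article is organized as follows. Section~\ref{sec:def} fixes notation, and
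Section~\ref{sec:region} recalls the capacity region. Section~\ref{sec:main}
states the theorems and their special cases. Sections~\ref{sec:converse}
and~\ref{sec:direct} treat the converse and the direct part.
Section~\ref{sec:examples} gives examples, and we close with open questions. Two
lemmas are proved in the appendices.

\section{Definitions and Notation}\label{sec:def}

All systems are finite-dimensional. Logarithms are natural and rates are in nats.
We write $H$ for entropy, $h$ for binary entropy, $D$ for relative entropy and
$\|\cdot\|_p$ for the Schatten norms.

Let $\cN$ be a channel from $A'=\mathbb{C}^d$, $d\geq2$, to $B$. Choose Kraus
operators $K_0,K_1,\dots$ with
\[
\tr K_k^\dagger K_l=d\,p_k\delta_{kl},\qquad p_0\geq p_1\geq\dots>0 .
\]
The $p_k$ are the nonzero eigenvalues of the Choi state. The \textit{noise level}
and its logarithm are
\[
\gamma\equiv1-p_0,\qquad \Lambda\equiv\ln(1/\gamma).
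\]
The noise level vanishes only for isometric channels, which we exclude. We take
$B=\mathbb{C}^d$ throughout, so that \textit{channel} always means a channel from
a $d$-level system to itself. There are then at most $d^2$ Kraus operators. All
constants in $O(\cdot)$ depend only on $d$. The words ``for small $\gamma$'' mean
below a threshold that depends only on $d$.

The complementary channel to the environment $F$, and its output on the maximally
mixed state, are
\[
\cN^c(X)=\sum_{k,l}\tr(K_kXK_l^\dagger)\,|k\rangle\langle l|,\qquad
\tau_*\equiv\cN^c(I/d)=\sum_kp_k|k\rangle\langle k| .
\]
Since $\sum_{k\geq1}K_k^\dagger K_k$ has trace $d\gamma$,
\begin{equation}\label{eq:K0}
(1-d\gamma)I\leq K_0^\dagger K_0\leq I .
\end{equation}

For $\tau>0$ and Hermitian $X$, put
$\|X\|_\tau\equiv\|\tau^{-1/4}X\tau^{-1/4}\|_2$. Operator monotonicity of
$t\mapsto-t^{-1/2}$ shows that
\begin{equation}\label{eq:mono}
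\tau\geq m\tau_*\quad\Longrightarrow\quad
\|X\|_\tau^2\leq m^{-1}\|X\|_{\tau_*}^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $q(\omega)\equiv\frac12(1-\|\cN^c(\omega)\|_2^2)$. For small $\gamma$, every
input state $\omega$ satisfies $0\leq q(\omega)\leq d\gamma$ and
\begin{equation}\label{eq:expand}
H(\cN^c(\omega))=\Lambda q(\omega)+O(\gamma),\qquad
H(\cN(\omega))=H(\omega)+O(\gamma\Lambda).
\end{equation}
If $X$ is a traceless Hermitian operator on $F$ with
$X_{kl}=O(\sqrt{p_kp_l})$, then
\begin{equation}\label{eq:small}
\|X\|_{\tau_*}^2=O(\sqrt\gamma).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $1-x$ be the largest eigenvalue of $\cN^c(\omega)$. Then $x\leq d\gamma$ by
(\ref{eq:K0}), and $x-x^2\leq q(\omega)\leq x$. The entropy is
$x\ln(1/x)+O(\gamma)=x\Lambda+O(\gamma)$. The triangle inequality
$|H(\cN(\omega))-H(\omega)|\leq H(\cN^c(\omega))$ gives the second estimate.
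Finally, $\|X\|_{\tau_*}^2=\sum_{k,l}|X_{kl}|^2/\sqrt{p_kp_l}$. Each term with
$(k,l)\neq(0,0)$ is $O(\sqrt\gamma)$, and $X_{00}=O(\gamma)$ because $X$ is
traceless.
\end{IEEEproof}

\begin{definition}
The noise of $\cN$ is \textit{$\mu$-nondegenerate} if every two-dimensional
subspace of $A'$ contains orthogonal pure states $\psi,\psi'$ with
$\|\cN^c(\psi)-\cN^c(\psi')\|_2^2\geq\mu\gamma$.
\end{definition}

Informally, no qubit inside a single input is an error-detecting code for the
leading errors.

\section{The Capacity Region and Its Supporting Planes}\label{sec:region}

In a code of length $n$, Alice and Bob share a maximally entangled state of
Schmidt rank $e^{nE}$. Alice encodes her share, one of $e^{nC}$ messages and a
quantum system of dimension $e^{nQ}$ into the input of $\cN^{\otimes n}$. Bob must
recover the message and the quantum system, including its entanglement with a
reference. The capacity region $\cC(\cN)$ is the closure of the set of triples
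that are achievable with vanishing error.

Let $\cE=\{p(x),\omega_x\}$ be a finite input ensemble with average $\bar\omega$.
Let $X$ hold the label, let $A$ purify $\omega_x$, and send $A'$ through the
channel. The one-letter region $\cC^{(1)}(\cN)$ consists of all $C,Q,E\geq0$ such
that, for some ensemble,
\begin{equation}\label{eq:region}
C+2Q\leq I(AX;B),\qquad Q-E\leq I(A\rangle BX),\qquad
C+Q-E\leq I(X;B)+I(A\rangle BX).
\end{equation}

\begin{theorem}[Hsieh and Wilde \cite{HW}]\label{thm:HW}
The region $\cC(\cN)$ is the closure of
$\bigcup_n\frac1n\cC^{(1)}(\cN^{\otimes n})$.
\end{theorem}

By \textit{weights} we mean numbers $a,c\geq0$ with $a+c\leq1$. Multiply the three
inequalities by $c$, $a$ and $1-a-c$, and add them. The left and right sides
become
\begin{align}
L_{a,c}&\equiv C+Q-E+c(Q+E)-aC,\label{eq:L}\\
G_{a,c}(\cE)&\equiv I(X;B)+I(A\rangle BX)+cH(A|X)-aI(X;B)\label{eq:G1}\\
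&=(1-a)H(\cN(\bar\omega))+\sum_xp(x)\phi(\omega_x),\label{eq:G2}
\end{align}
where
\[
\phi(\omega)\equiv cH(\omega)+aH(\cN(\omega))-H(\cN^c(\omega)).
\]
Let $G_{a,c}(\cN)$ be the maximum over ensembles. Up to normalization, this is
the quantum dynamic capacity formula of Ref.~\cite{WH}. It is the Holevo
information at $(a,c)=(0,0)$, the coherent information at $(1,0)$, and the
entanglement-assisted capacity at $(0,1)$.

Consider the vectors in $\mathbb{R}^3$ that lie below the three right sides of
(\ref{eq:region}) for some ensemble. They form a convex set, because we can merge
ensembles and $H(\cN(\bar\omega))$ is concave. The set is closed, because
Carath\'eodory's theorem bounds the number of states that are needed. The
separation theorem and Theorem~\ref{thm:HW} therefore give, for nonnegative
triples,
\begin{align}
(C,Q,E)\in\cC^{(1)}(\cN)&\iff L_{a,c}\leq G_{a,c}(\cN)\text{ for all weights},
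\label{eq:dual1}\\
(C,Q,E)\in\cC(\cN)&\ \Longrightarrow\
L_{a,c}\leq\sup_n\tfrac1nG_{a,c}(\cN^{\otimes n})\text{ for all weights}.
\label{eq:dual2}
\end{align}

\section{The Low-Noise Capacity Theorem}\label{sec:main}

The first theorem needs no assumption on the form of the noise.

\begin{theorem}\label{thm:add}
For every $d\geq2$ there are $\kappa,\gamma_0>0$ with the following property. Let
$\cN$ be a channel on $\mathbb{C}^d$ with $0<\gamma\leq\gamma_0$. Then, for all
$n$,
\begin{equation}\label{eq:add}
G_{a,c}(\cN^{\otimes n})=nG_{a,c}(\cN)\qquad\text{whenever}\quad
a+c\geq s_0\equiv\frac{\kappa\gamma\Lambda}{\ln\Lambda}.
\end{equation}
For all weights, $G_{a,c}(\cN^{\otimes n})\leq n[G_{a,c}(\cN)+\kappa\gamma]$.
\end{theorem}

The factor $1/\ln\Lambda$ matters. For nondegenerate noise, the optimal states
change from nearly pure to nearly maximally mixed while $a+c$ is of order
$\gamma\Lambda$. A threshold much larger than $\gamma\Lambda$ would say nothing
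about the middle of the trade-off curves. A threshold of smaller order covers
almost all of them.

\begin{theorem}\label{thm:main}
For every $d\geq2$ and $\mu,\delta>0$ there is $\gamma_1>0$ with the following
property. Let $\cN$ be a channel on $\mathbb{C}^d$ with $\mu$-nondegenerate noise
and $0<\gamma\leq\gamma_1$. If
\begin{equation}\label{eq:away}
Q+E\geq\delta\qquad\text{or}\qquad C\leq\ln d-\delta,
\end{equation}
then $(C,Q,E)\in\cC(\cN)$ if and only if $(C,Q,E)\in\cC^{(1)}(\cN)$.
\end{theorem}

The achievable triples that fail (\ref{eq:away}) lie within $O(\delta)$ of
$(\ln d,0,0)$. By the last claim of Theorem~\ref{thm:add}, they still satisfy
(\ref{eq:region}) for a one-letter ensemble once we add $\kappa\gamma$ to each
right side.

\subsection{Special Cases of the Capacity Theorem}

Assume the hypotheses of Theorem~\ref{thm:main}, with $\delta\leq\ln d$.

\subsubsection{Quantum communication}
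The whole plane $C=0$ is single-letter. Its endpoint $E=0$ is the quantum
capacity. That endpoint is due to Bhalerao \textit{et al.} \cite{Low}, whose noise
threshold is far better than ours.

\subsubsection{Simultaneous classical and quantum communication}
In the plane $E=0$, the Devetak--Shor region is single-letter at every quantum
rate $Q\geq\delta$.

\subsubsection{Classical communication with limited entanglement}
In the plane $Q=0$, Shor's one-letter formula gives the capacity at every
entanglement rate $E\geq\delta$.

\section{The Converse Proof}\label{sec:converse}

We first prove an entropy inequality for the environment. We then show that
nearly singular states are strictly suboptimal, and we combine the two facts.

\subsection{An Entropy Inequality for the Environment}

Fix once and for all a POVM $\{O_z\}_{z=1}^{d^2}$ whose elements form a basis of
the Hermitian operators on $\mathbb{C}^d$. Write $K_0=V_0|K_0|$ with $V_0$
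unitary, and put
\[
M_z\equiv V_0O_zV_0^\dagger,\qquad N_z\equiv\cN^\dagger(M_z).
\]
By (\ref{eq:K0}), $N_z=O_z+O(\gamma)$. For small $\gamma$ the POVM $\{N_z\}$ is
therefore a basis, and its dual basis $\{\hat N_z\}$ has norms $O(1)$.

Bob measures $\{M_z\}$ and makes two independent noisy copies $R$ and $Y$ of the
outcome, using the classical channel
\[
W(y|z)\equiv\tfrac12\delta_{yz}+\tfrac1{2d^2}.
\]
His POVM is thus $M_{ry}\equiv\sum_zW(r|z)W(y|z)M_z$.

Let $\rho$ be any state on $A'^n$, and let Bob measure each output in this way.
Let $\omega_i$ be the state of the $i$th input conditioned on
$R_{<i}\equiv R_1\cdots R_{i-1}$. It is a random state whose mean is the $i$th
marginal of $\rho$. Define
\begin{equation}\label{eq:Sigma}
\Sigma\equiv\sum_iI(R_iY_i;Y_{<i}|R_{<i})=\sum_iH(Y_i|R_{\leq i})-H(Y^n|R^n).
\end{equation}
The two expressions agree by the chain rule, and $0\leq\Sigma\leq2n\ln d$. Data
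processing gives
\[
H(B_i|B_{<i})\leq H(B_i|R_{<i}Y_{<i})
\leq H(B_i|R_{<i})-I(R_iY_i;Y_{<i}|R_{<i}),
\]
and the same holds with $A'$ in place of $B$. Hence
\begin{equation}\label{eq:upper}
H(A'^n)\leq\sum_i\EE H(\omega_i)-\Sigma,\qquad
H(B^n)\leq\sum_i\EE H(\cN(\omega_i))-\Sigma .
\end{equation}
The next proposition bounds the entropy of $\rho^{F^n}=(\cN^c)^{\otimes n}(\rho)$
in the opposite direction.

\begin{proposition}\label{prop:key}
There is a constant $\kappa'$, depending only on $d$, such that the following
holds whenever $0<m\leq1$ and $\gamma\leq m^2/\kappa'$. Let $\nu$ be the number of
indices $i$ with $\lambda_{\min}(\omega_i)<m$. Then, for every $n$ and $\rho$,
\begin{equation}\label{eq:key}
H(F^n)\geq\sum_i\EE H(\cN^c(\omega_i))-4\gamma\,\EE\nu
-\frac{\kappa'\gamma}{m^2}\,\Sigma .
\end{equation}
\end{proposition}

We use two lemmas, proved in Appendices~\ref{app:hilbert}
and~\ref{app:classical}. In both, $\EE'$ denotes expectation under a second law
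$P'$.

\begin{lemma}\label{lem:hilbert}
Let $X_1,\dots,X_N$ be finitely valued random variables with law $P$, and let $w$
be a nowhere vanishing complex function of them. For each $i$, let $e_i$ be a unit
vector in a Hilbert space $\mathcal{H}_i$ that is determined by $X_{<i}$. Let
$f_i\perp e_i$ be determined by $X_{\leq i}$, with $\|f_i\|^2\leq\frac12$. Then
some law $P'\ll P$ satisfies
\[
\ln\Big\|\EE\Big[w\bigotimes_i(e_i+f_i)\Big]\Big\|
\leq\EE'\ln|w|-D(P'\|P)+\sum_i\EE'\big\|\EE'[f_i|X_{<i}]\big\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:classical}
Let $\widetilde W(u|z,r,y)$ be a classical channel into a finite set
$\mathcal{U}$ with $\big||\mathcal{U}|\widetilde W(u|z,r,y)-1\big|\leq\epsilon$
everywhere. Put $c_1\equiv32|\mathcal{U}|$ and assume $c_1\epsilon^2\leq\frac12$.
For any law of $Z^n$, let
\begin{equation}\label{eq:P}
P(z^n,r^n,y^n,u^n)\equiv
P(z^n)\prod_iW(r_i|z_i)W(y_i|z_i)\widetilde W(u_i|z_i,r_i,y_i).
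\end{equation}
Define $\Sigma$ by (\ref{eq:Sigma}), and for $P'\ll P$ put
\[
\mathsf{A}(P')\equiv
\sum_i\EE'D\big(P'_{U_i|R_{<i}U_{<i}}\big\|P_{U_i|R_{<i}}\big).
\]
If $P'_{R^nY^n}=P_{R^nY^n}$, then
$\mathsf{A}(P')\leq34c_1D(P'\|P)+2c_1^2\epsilon^4\Sigma$.
\end{lemma}

We also use the three-lines theorem for Schatten norms (see \cite{Beigi}). Let
$\Xi$ be an entire matrix-valued function that is bounded on the strip
$0\leq\mathrm{Re}\,\zeta\leq1$. Suppose that $\|\Xi\|_1\leq1$ on the left edge and
$\|\Xi\|_2\leq e^T$ on the right edge. Then
\begin{equation}\label{eq:three}
\|\Xi(\theta)\|_p\leq e^{\theta T}\qquad
\text{for }0<\theta<1\text{ and }1/p=1-\theta/2 .
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:key}]
Put $m'\equiv m/(4d+6)$. Each smallness requirement below holds once $\kappa'$ is
large enough.

\textit{Step 1: reference states.} Let
$\tau_\perp\equiv\tau_*-p_0|0\rangle\langle0|$, which has trace $\gamma$. Define
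the following states, which are functions of $R_{<i}$:
\[
\tau_i\equiv\begin{cases}\cN^c(\omega_i)&\text{if }\lambda_{\min}(\omega_i)\geq m,\\
(\cN^c(\omega_i)+\tau_\perp)/(1+\gamma)&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:ref}
m'\tau_*\leq\tau_i\leq(d+1)\tau_*,\qquad
\sum_i\|\cN^c(\omega_i)-\tau_i\|_{\tau_i}^2\leq\gamma\nu .
\end{equation}
The upper bound on $\tau_i$ follows from $\omega_i\leq I$, and the lower bound is
immediate in the first case. In the second case let
$\Omega\equiv\tau_*^{-1/2}\cN^c(\omega_i)\tau_*^{-1/2}$. Then $0\leq\Omega\leq dI$
and $\Omega_{00}\geq\frac12$. For a vector $x=x_0|0\rangle+x_\perp$ we have
$|x_0|/\sqrt2\leq\|\Omega^{1/2}x\|+\sqrt d\,\|x_\perp\|$, and so
\[
\|x\|^2\leq(2d+3)\big(\|\Omega^{1/2}x\|^2+\|x_\perp\|^2\big).
\]
This says that $\cN^c(\omega_i)+\tau_\perp\geq\tau_*/(2d+3)$, which gives the
lower bound. Also, $\cN^c(\omega_i)\leq(1+\gamma)\tau_i$ implies
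$\|\cN^c(\omega_i)-\tau_i\|_{\tau_i}^2=\|\cN^c(\omega_i)\|_{\tau_i}^2-1\leq\gamma$.
This proves (\ref{eq:ref}).

\textit{Step 2: a classical representation.} When Bob obtains $(r,y)$, the
environment receives the output of the completely positive map
$\cN^c_{ry}(X)\equiv\sum_{k,l}\tr(M_{ry}K_kXK_l^\dagger)|k\rangle\langle l|$.
Duality of the bases gives $\tr\cN^c_{ry}(\hat N_z)=W(r|z)W(y|z)$. We can
therefore write
\[
\cN^c_{ry}(\hat N_z)=W(r|z)W(y|z)\,(\tau_*+\Delta_{zry}),
\]
where $\Delta_{zry}$ is traceless and Hermitian with entries $O(\sqrt{p_kp_l})$.

Let $S_1,\dots,S_J$, with $J<d^4$, be a $\|\cdot\|_{\tau_*}$-orthonormal basis of
the traceless Hermitian operators on $F$. By (\ref{eq:small}), the coordinates
$x_j(z,r,y)$ of $\Delta_{zry}$ are $O(\gamma^{1/4})$. Take
$\mathcal{U}=\{1,\dots,J\}\times\{\pm\}$ and $c_1=32|\mathcal{U}|$, and set
\[
\alpha^2\equiv\frac{m'}{136c_1},\qquad
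\mathcal{T}(j,\pm)\equiv\tau_*\pm\alpha S_j,\qquad
\widetilde W(j,\pm|z,r,y)\equiv\frac1{2J}\Big(1\pm\frac{Jx_j(z,r,y)}{\alpha}\Big).
\]
Then $\sum_u\widetilde W(u|z,r,y)\mathcal{T}(u)=\tau_*+\Delta_{zry}$. The kernel
$\widetilde W$ is a channel that satisfies the hypotheses of
Lemma~\ref{lem:classical}, with
\begin{equation}\label{eq:eps}
\epsilon^4=O(\gamma/m^2).
\end{equation}
The operators $\mathcal{T}(u)$ have unit trace but need not be positive.

Let $P$ be the law (\ref{eq:P}) with $P(z^n)=\tr[\rho\bigotimes_iN_{z_i}]$. Its
marginal on $R^nY^n$ is the law of Bob's outcomes. Expanding
$\rho=\sum_{z^n}P(z^n)\bigotimes_i\hat N_{z_i}$ gives
\begin{equation}\label{eq:rep}
\rho_{r^ny^n}\equiv\Big(\bigotimes_i\cN^c_{r_iy_i}\Big)(\rho)
=\sum_{u^n}P(r^n,y^n,u^n)\bigotimes_i\mathcal{T}(u_i),\qquad
\EE[\mathcal{T}(U_i)|R_{<i}]=\cN^c(\omega_i).
\end{equation}
The operators $\rho_{r^ny^n}$ are positive and sum to $\rho^{F^n}$.

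\textit{Step 3: interpolation.} Fix a real function $v$ of $(r^n,y^n)$. With
$\tau_{r^n}\equiv\bigotimes_i\tau_i$, define
\[
\Xi(\zeta)\equiv\sum_{r^n,y^n}e^{-\zeta v(r^n,y^n)}\,
\tau_{r^n}^{-\zeta/4}\,\rho_{r^ny^n}\,\tau_{r^n}^{-\zeta/4}.
\]
For imaginary $\zeta$ the powers are unitary, so positivity of $\rho_{r^ny^n}$
gives $\|\Xi(\zeta)\|_1\leq1$. For $\mathrm{Re}\,\zeta=1$ we use (\ref{eq:rep}) to
write
\[
\Xi(\zeta)=\EE\Big[e^{-\zeta v}\bigotimes_i(e_i+f_i)\Big],\qquad
e_i\equiv\tau_i^{1-\zeta/2},\qquad
f_i\equiv\tau_i^{-\zeta/4}(\mathcal{T}(U_i)-\tau_i)\tau_i^{-\zeta/4}.
\]
In the Hilbert--Schmidt inner product, $e_i$ is a unit vector and
$\langle e_i,f_i\rangle=\tr(\mathcal{T}(U_i)-\tau_i)=0$. By (\ref{eq:mono}),
(\ref{eq:small}) and (\ref{eq:ref}),
\[
\|f_i\|_2^2\leq\big(\alpha+O(\gamma^{1/4})\big)^2/m'\leq\tfrac12 .
\]
Apply Lemma~\ref{lem:hilbert} with $X_i=(R_i,U_i)$ for $i\leq n$, and with a last
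variable $X_{n+1}=(Z^n,Y^n)$ for which $e_{n+1}=1$ and $f_{n+1}=0$. For any $P'$,
the second identity in (\ref{eq:rep}) gives
\[
\big\|\EE'[f_i|X_{<i}]\big\|_2\leq\|\cN^c(\omega_i)-\tau_i\|_{\tau_i}
+\frac{\alpha}{\sqrt{m'}}\big\|P'_{U_i|R_{<i}U_{<i}}-P_{U_i|R_{<i}}\big\|_1 .
\]
We square this and use Pinsker's inequality, (\ref{eq:ref}) and
$4\alpha^2/m'=1/(34c_1)$. It follows that $\|\Xi\|_2\leq e^T$ on the right edge,
where
\[
T\equiv\max_{P'\ll P}\big[\Theta(P')-\EE'v\big],\qquad
\Theta(P')\equiv-D(P'\|P)+\frac{\mathsf{A}(P')}{34c_1}+2\gamma\,\EE'\nu .
\]

For real $\theta$ the operator $\Xi(\theta)$ is positive. R\'enyi entropies of
order $p>1$ are at most the von Neumann entropy, so (\ref{eq:three}) implies
\[
\ln\tr\Xi(\theta)-\frac\theta2H\Big(\frac{\Xi(\theta)}{\tr\Xi(\theta)}\Big)
\leq\theta T .
\]
Here $\Xi(0)=\rho^{F^n}$, and the derivative of $\tr\Xi(\theta)$ at zero is
\[
-\EE v-\frac12\sum_i\EE\tr[\cN^c(\omega_i)\ln\tau_i]
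\geq-\EE v+\frac12\sum_i\EE H(\cN^c(\omega_i)).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ yields
\begin{equation}\label{eq:pre}
\frac12\Big[\sum_i\EE H(\cN^c(\omega_i))-H(F^n)\Big]
\leq\max_{P'\ll P}\big[\Theta(P')+\EE v-\EE'v\big].
\end{equation}

\textit{Step 4: choice of $v$.} Up to terms linear in $P'$, the function $\Theta$
equals
\[
H(P')-\frac1{34c_1}\sum_iH(U_i|R_{<i}U_{<i})_{P'}.
\]
Expand $H(P')$ by the chain rule in the order $U_1,R_1,U_2,R_2,\dots,(Z^n,Y^n)$.
The expression becomes a nonnegative combination of conditional entropies. Hence
$\Theta$ is concave and continuous on a compact simplex.

By the minimax theorem, the infimum over $v$ of the right side of (\ref{eq:pre})
is the maximum of $\Theta(P')$ subject to $P'_{R^nY^n}=P_{R^nY^n}$. Under this
constraint $\EE'\nu=\EE\nu$, and Lemma~\ref{lem:classical} gives
$\Theta(P')\leq2\gamma\,\EE\nu+c_1\epsilon^4\Sigma/17$. Together with
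(\ref{eq:eps}), this proves (\ref{eq:key}).
\end{IEEEproof}

\subsection{The One-Letter Optimization}

Fix weights and put $s\equiv a+c$ and $G\equiv G_{a,c}(\cN)$. Let $\bar\omega$ be
the average of an optimal ensemble. Evaluating (\ref{eq:G1}) on the single state
$I/d$, and using (\ref{eq:expand}), we find
\begin{equation}\label{eq:Glow}
G\geq(1+c)\ln d-O(\gamma\Lambda).
\end{equation}
On the other hand, $G\leq H(\cN(\bar\omega))+c\ln d$. Thus
$H(\bar\omega)\geq\ln d-O(\gamma\Lambda)$, and $\bar\omega\geq I/(2d)$ for small
$\gamma$. We may then define
\[
\ell(\omega)\equiv-(1-a)\tr[\cN(\omega)\ln\cN(\bar\omega)],\qquad
g\equiv\ell+\phi .
\]

\begin{lemma}\label{lem:one}
For small $\gamma$, every state satisfies $g(\omega)\leq G$. If the constant
$\kappa$ in $s_0$ is large enough in terms of $d$, then for small $\gamma$,
\[
s\geq s_0\ \text{ and }\ \lambda_{\min}(\omega)<\Lambda^{-1/3}
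\quad\Longrightarrow\quad g(\omega)\leq G-4\gamma .
\]
\end{lemma}

\begin{IEEEproof}
Mix $\omega$ into the optimal ensemble with probability $t$. The derivative of
(\ref{eq:G2}) at $t=0$ is $g(\omega)-G$, and it cannot be positive. This proves
the first claim.

By (\ref{eq:expand}), $M\equiv\max|\phi|=O(s+\gamma\Lambda)$. The affine function
$G+M-\ell$ is nonnegative on states and is at most $2M$ at $\bar\omega$. Every
state satisfies $\omega\leq2d\,\bar\omega$, so this function is at most $4dM$
everywhere. Thus $\ell$ varies by $O(s+\gamma\Lambda)$ over all states.

Let $m=\Lambda^{-1/3}$, suppose that $\lambda_{\min}(\omega)<m$, and put
$\omega'=(1-m)\omega+mI/d$. Then $\lambda_{\min}(\omega')\leq2m$. From
$H(\omega)\leq-\tr\omega\ln\omega'$ we obtain
\[
H(\omega')-H(\omega)\geq\frac m{1-m}\Big[-\frac1d\tr\ln\omega'-H(\omega')\Big]
\geq m\Big[\frac1d\ln\frac1{2m}-\ln d\Big].
\]
On the segment from $\omega$ to $I/d$, the function $q$ is a quadratic polynomial
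with values in $[0,d\gamma]$. Hence $q(\omega')-q(\omega)=O(m\gamma)$. By
(\ref{eq:expand}), $g=\ell+sH-\Lambda q+O(\gamma+s\gamma\Lambda)$, and so
\[
G-g(\omega)\geq g(\omega')-g(\omega)
\geq m\Big[\frac{s\ln\Lambda}{3d}-O(s+\gamma\Lambda)\Big]
-O(\gamma+s\gamma\Lambda).
\]
We have $s\ln\Lambda\geq\kappa\gamma\Lambda$. For large $\kappa$ and small
$\gamma$, the bracket is therefore at least $s\ln\Lambda/(6d)$. The first term is
then at least $\kappa\gamma\Lambda^{2/3}/(6d)$, and also at least
$s\Lambda^{-1/3}/(6d)$. For small $\gamma$ it exceeds
$4\gamma+O(\gamma+s\gamma\Lambda)$.
\end{IEEEproof}

\subsection{Additivity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:add}]
Product ensembles give $G_{a,c}(\cN^{\otimes n})\geq nG$. For the other direction,
the average output $\beta$ of any ensemble on $A'^n$ satisfies
$H(\beta)\leq-\tr\beta\ln\cN(\bar\omega)^{\otimes n}$. By (\ref{eq:G2}), it
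suffices to bound, for each state $\rho$ on $A'^n$, the quantity
\[
g_n(\rho)\equiv\sum_i\ell(\rho^{A'_i})+cH(A'^n)+aH(B^n)-H(F^n).
\]
Since $\ell$ is affine, (\ref{eq:upper}) and (\ref{eq:key}) give
\[
g_n(\rho)\leq\EE\Big[\sum_ig(\omega_i)+4\gamma\nu\Big]
-\Big(s-\frac{\kappa'\gamma}{m^2}\Big)\Sigma .
\]
If $s\geq s_0$, take $m=\Lambda^{-1/3}$, which is admissible for small $\gamma$.
The expectation is at most $nG$ by Lemma~\ref{lem:one}, and
$\kappa'\gamma\Lambda^{2/3}\leq s_0$ for small $\gamma$. Thus $g_n(\rho)\leq nG$.

For arbitrary weights, take $m=1$ and use $\nu\leq n$ and $\Sigma\leq2n\ln d$. This
gives $g_n(\rho)\leq n[G+(4+2\kappa'\ln d)\gamma]$. We choose $\kappa$ to be at
least $4+2\kappa'\ln d$.
\end{IEEEproof}

\subsection{From Supporting Planes to Rate Triples}

\begin{IEEEproof}[Converse part of Theorem~\ref{thm:main}]
We first show that, once $\gamma_1$ is small enough, every optimal ensemble for
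weights with $a+c=s_0$ satisfies
\begin{equation}\label{eq:pure}
H(A|X)\leq\delta,\qquad I(X;B)\geq\ln d-\delta .
\end{equation}
Let $\omega$ be a member with positive probability, and let $\lambda_2$ be its
second largest eigenvalue. Choose $\psi,\psi'$ by nondegeneracy in the span of its
top two eigenvectors. Then $\omega_\pm\equiv\omega\pm\lambda_2(\psi-\psi')$ are
states.

Replace $\omega$ by the equiprobable pair $\omega_\pm$. This leaves $\bar\omega$
unchanged, so optimality implies
$\phi(\omega)\geq\frac12[\phi(\omega_+)+\phi(\omega_-)]$. The replacement lowers
each of $H(\omega)$ and $H(\cN(\omega))$ by at most $\ln2$ on average. It lowers
$q$ by exactly $\frac12\lambda_2^2\|\cN^c(\psi-\psi')\|_2^2$. By
(\ref{eq:expand}),
\[
\tfrac12\mu\gamma\Lambda\lambda_2^2\leq s_0\ln2+O(\gamma),\qquad\text{so}\qquad
\lambda_2^2=O\Big(\frac1{\mu\ln\Lambda}\Big).
\]
Hence $H(A|X)\to0$ as $\gamma\to0$, uniformly for fixed $d$ and $\mu$. By
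(\ref{eq:G1}), $G\leq I(X;B)+2H(A|X)$. Together with (\ref{eq:Glow}), this proves
(\ref{eq:pure}).

Now let $(C,Q,E)\in\cC(\cN)$ satisfy (\ref{eq:away}). By (\ref{eq:dual2}) and
(\ref{eq:add}), $L_{a,c}\leq G_{a,c}(\cN)$ whenever $a+c\geq s_0$. Consider any
other weights, and put $t\equiv s_0-a-c>0$.

If $Q+E\geq\delta$, let $\cE$ be optimal for $(a,c+t)$. Then (\ref{eq:L}),
(\ref{eq:G1}) and (\ref{eq:pure}) give
\[
L_{a,c}=L_{a,c+t}-t(Q+E)\leq G_{a,c+t}(\cE)-tH(A|X)=G_{a,c}(\cE).
\]
If $C\leq\ln d-\delta$, let $\cE$ be optimal for $(a+t,c)$. Then
\[
L_{a,c}=L_{a+t,c}+tC\leq G_{a+t,c}(\cE)+tI(X;B)=G_{a,c}(\cE).
\]
In both cases $L_{a,c}\leq G_{a,c}(\cN)$ for all weights, and (\ref{eq:dual1})
places the triple in $\cC^{(1)}(\cN)$.
\end{IEEEproof}

\section{The Direct Coding Theorem}\label{sec:direct}

No new code is needed. The inclusion $\cC^{(1)}(\cN)\subseteq\cC(\cN)$ is part of
Theorem~\ref{thm:HW}. Hsieh and Wilde obtain it from their classically-enhanced
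father protocol, which achieves
\[
(C,Q,E)=\Big(I(X;B),\ \tfrac12I(A;B|X),\ \tfrac12I(A;F|X)\Big),
\]
together with teleportation, super-dense coding and entanglement distribution.
This completes the proof of Theorem~\ref{thm:main}.

The displayed triple makes all three inequalities in (\ref{eq:region}) tight. Each
plane $L_{a,c}=G_{a,c}(\cN)$ covered by (\ref{eq:add}) therefore touches the
capacity region, whether or not the noise is nondegenerate.

\section{Single-Letter Examples}\label{sec:examples}

\subsection{Qubit Channels}

\begin{corollary}\label{cor:qubit}
For each $\delta>0$ there is $\gamma_1>0$ such that, for every qubit-to-qubit
channel with $0<\gamma\leq\gamma_1$, the regions $\cC$ and $\cC^{(1)}$ agree on the
set (\ref{eq:away}).
\end{corollary}

\begin{IEEEproof}
We show that the noise is $1$-nondegenerate when $\gamma\leq\frac14$. For $k\geq1$
the operator $K_0^\dagger K_k$ is traceless. Summing over the three Pauli matrices
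$\sigma$ gives
\[
\sum_\sigma\|\cN^c(\sigma)\|_2^2
\geq2\sum_{k\geq1}\sum_\sigma|\tr\sigma K_0^\dagger K_k|^2
=4\sum_{k\geq1}\|K_0^\dagger K_k\|_2^2\geq8(1-2\gamma)\gamma\geq4\gamma .
\]
Here we used $K_0K_0^\dagger\geq(1-2\gamma)I$. Each Pauli matrix is a difference of
two orthogonal pure states.
\end{IEEEproof}

\subsection{An Open Set in Every Dimension}

Suppose that the unnormalized Choi operator of $\cN$ is at least $\lambda I$. Then
$\sum_k|\tr K_kY|^2\geq\lambda\|Y\|_2^2$ for all $Y$, and so
\[
\|\cN^c(X)\|_2^2\geq\lambda\sum_l\|XK_l^\dagger\|_2^2=\lambda\|X\|_2^2 .
\]
The noise is thus $(2\lambda/\gamma)$-nondegenerate. For fixed $\mu$ and $\delta$,
Theorem~\ref{thm:main} applies to the open set of channels with
$0<\gamma<\gamma_1$ whose Choi operator has least eigenvalue above $\mu\gamma/2$.
For $\mu<2/d$, this set contains all depolarizing channels of sufficiently small
positive noise.

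\subsection{The Qubit Depolarizing Channel}

Let $\cN$ apply each Pauli error with probability $p/3$, so that $\gamma=p$ for
small $p$. Put $\eta(b)\equiv h(\frac{1+b}2)$, $\lambda\equiv1-\frac{4p}3$ and
$t\equiv\frac{2p}3$. An input of Bloch length $b$ has entropy $\eta(b)$ and output
entropy $\eta(\lambda b)$. If its Bloch vector points along the $z$ axis, the
environment's state splits into two $2\times2$ blocks, and its entropy is
\[
S(b)=h(t)+t\,\eta(b)
+(1-t)\,\eta\bigg(\frac{\sqrt{\lambda^2+4b^2p(1-p)/3}}{1-t}\bigg).
\]
Pairing antipodal states makes $H(\cN(\bar\omega))$ equal to its maximum $\ln2$.
Corollary~\ref{cor:qubit} now takes an explicit form.

\begin{corollary}
Fix $\delta>0$ and let $p>0$ be sufficiently small. A nonnegative triple that
satisfies (\ref{eq:away}) is achievable if and only if some random variable
$b\in[0,1]$ obeys
\[
C+2Q\leq\ln2+\EE[\eta(b)-S(b)],\qquad
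Q-E\leq\EE[\eta(\lambda b)-S(b)],\qquad
C+Q-E\leq\ln2-\EE S(b).
\]
\end{corollary}

Time-sharing does not achieve this region. By (\ref{eq:expand}),
$S(b)=(1-b^2/3)\,p\ln(1/p)+O(p)$. Fix $0<b<1$, and take $Q=0$ and $E=\eta(b)$. The
rate $C=\ln2+E-S(b)$ exceeds the rate of time-sharing between the unassisted and
fully assisted codes by
\[
\frac13\Big(b^2-1+\frac{\eta(b)}{\ln2}\Big)p\ln\frac1p+O(p).
\]
The coefficient is positive because $\eta$ is a strictly concave function of
$b^2$.

\section{Conclusion}

We have shown that one channel use determines the entanglement-assisted classical
and quantum capacity region outside a small corner, provided that the noise is
weak enough and nondegenerate. We end with one extension and some open questions.

\subsection{The Other Octants}

When each resource may be either consumed or generated, the capacity region is the
regularization of (\ref{eq:region}) without sign constraints \cite{WH}. Our
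converse never uses the signs of $C$, $Q$ and $E$. Theorem~\ref{thm:main}
therefore holds for that region as well.

\subsection{The Remaining Corner}

We have not proved that the entire region is single-letter. Near the classical
capacity point the optimal states are nearly pure, and the factor $1/m^2$ in
Proposition~\ref{prop:key} becomes too large. It is open whether one can take
$\delta=0$. Our threshold $\gamma_1$ is also far too small for numerical use, and
a proof for moderate noise would be valuable.

\subsection{Other Issues}

Theorem~\ref{thm:add} concerns tensor powers, and it cannot hold with an arbitrary
second channel. Already at $a=1$, a low-noise depolarizing channel is strictly
superadditive with an amplitude damping channel \cite{Low}. Some bound on the noise
is also necessary, by Ref.~\cite{DSS}.

\appendices

\section{Proof of Lemma~\ref{lem:hilbert}}\label{app:hilbert}

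Put $\xi_N=w$ and $\xi_{i-1}=\EE[(e_i+f_i)\otimes\xi_i|X_{<i}]$. We must bound
$\|\xi_0\|$. Working backwards from $\beta_N=|w|$, we construct $P'$ together with
positive functions $\beta_i$ of $X_{\leq i}$ such that $\|\xi_i\|\leq\beta_i$.

Given $\beta_i$, let $\bar\beta\equiv\EE[\beta_i|X_{<i}]$ and define
\[
P'(x_i|x_{<i})\equiv P(x_i|x_{<i})\,\beta_i/\bar\beta .
\]
Let $\chi\equiv\xi_i/\beta_i$, so that $\|\chi\|\leq1$. Let $\bar\chi$ and
$\bar f_i$ be the means of $\chi$ and $f_i$ under this conditional law. Then
\[
\xi_{i-1}/\bar\beta=e_i\otimes\bar\chi+\bar f_i\otimes\bar\chi
+\EE'[f_i\otimes(\chi-\bar\chi)|X_{<i}].
\]
The first term is orthogonal to the other two. By the Cauchy--Schwarz inequality,
the last has squared norm at most $\frac12(1-\|\bar\chi\|^2)$. Consequently
\[
\|\xi_{i-1}\|^2/\bar\beta^2
\leq\|\bar\chi\|^2+2\|\bar f_i\|^2+(1-\|\bar\chi\|^2)\leq e^{2\|\bar f_i\|^2}.
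\]
We may therefore take $\beta_{i-1}\equiv\bar\beta\,e^{\|\bar f_i\|^2}$. This choice
satisfies
\[
\ln\beta_{i-1}=\ln\beta_i-\ln\frac{P'(X_i|X_{<i})}{P(X_i|X_{<i})}+\|\bar f_i\|^2 .
\]
Summing over $i$ and taking the expectation under $P'$ proves the lemma.

\section{Proof of Lemma~\ref{lem:classical}}\label{app:classical}

Write $D'\equiv D(P'\|P)$. Under $P'$ the channels in (\ref{eq:P}) need not be
memoryless. We charge the discrepancy to $D'$, in the spirit of the
change-of-measure method of Tyagi and Watanabe \cite{TW}. We gain a factor
$\epsilon^2$ twice, both times from the following estimate.

\textit{A one-letter estimate.} Let $\Gamma(v,u|z)$ be a channel whose
$V$-marginal is $W$ and whose $U$-marginal has entries in
$[1-\epsilon,1+\epsilon]/|\mathcal{U}|$. Let $\pi=\pi_Z\Gamma$, let $\pi'$ be any
law of $(Z,V,U)$, and put $e\equiv\|\pi'-\pi'_Z\Gamma\|_1$.

On vectors with zero sum, $W$ multiplies the $\ell_1$ norm by exactly $\frac12$,
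and the $U$-marginal of $\Gamma$ multiplies it by at most $\epsilon$. Since
$\epsilon\leq\frac12$,
\[
\|\pi'_U-\pi_U\|_1\leq e+\epsilon\|\pi'_Z-\pi_Z\|_1
\leq2e+2\epsilon\|\pi'_V-\pi_V\|_1 .
\]
The entries of $\pi_U$ are at least $1/(2|\mathcal{U}|)$, so
$D(\pi'_U\|\pi_U)\leq2|\mathcal{U}|\,\|\pi'_U-\pi_U\|_1^2$. Pinsker's inequality
now gives
\begin{equation}\label{eq:local}
D(\pi'_U\|\pi_U)\leq c_1\big[e^2+\epsilon^2D(\pi'_V\|\pi_V)\big].
\end{equation}

\textit{First application.} Define
\[
\mathsf{B}\equiv\sum_i\EE'D\big(P'_{R_iU_i|R_{<i}U_{<i}}\big\|P_{R_iU_i|R_{<i}}\big)
=\EE'D\Big(P'_{U^n|R^n}\Big\|\prod_iP_{U_i|R_{\leq i}}\Big).
\]
The equality follows from the chain rule and $P'_{R^n}=P_{R^n}$. Use
(\ref{eq:local}) with
\[
V=R_i,\qquad \Gamma=P_{R_iU_i|Z_i},\qquad
\pi'=P'_{Z_iR_iU_i|R_{<i}U_{<i}},\qquad \pi=P_{Z_iR_iU_i|R_{<i}},
\]
and call the error $e_i$. Pinsker's inequality, convexity of $D$ and the chain
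rule show that
\[
\sum_i\EE'e_i^2
\leq2\sum_i\EE'D\big(P'_{R_iU_i|Z^nR_{<i}U_{<i}}\big\|\Gamma(\cdot|Z_i)\big)\leq2D'.
\]
The terms $\EE'D(\pi'_V\|\pi_V)$ sum to at most $\mathsf{B}$. Hence
\begin{equation}\label{eq:AB}
\mathsf{A}(P')\leq2c_1D'+c_1\epsilon^2\mathsf{B}.
\end{equation}

\textit{Second application.} Let $\mathcal{G}_i\equiv(R^n,U_{<i},Y_{>i})$. Use
(\ref{eq:local}) with
\[
V=Y_i,\qquad \Gamma(y,u|z)=W(y|z)\widetilde W(u|z,R_i,y),\qquad
\pi'=P'_{Z_iY_iU_i|\mathcal{G}_i},\qquad \pi=P_{Z_iY_iU_i|R_{\leq i}},
\]
and again call the error $e_i$. Let $T_U$ be the map on measures that resamples
$U$ from $\Gamma_{U|ZY}$, and let $T_Y$ resample $Y$ from $\Gamma_{Y|ZU}$. Put
$e_i^U\equiv\|\pi'-T_U\pi'\|_1$ and $e_i^Y\equiv\|\pi'-T_Y\pi'\|_1$. Pinsker's
inequality and convexity give
\begin{align*}
\sum_i\EE'(e_i^U)^2
&\leq2\sum_i\EE'D\big(P'_{U_i|Z^nR^nY^nU_{<i}}\big\|P_{U_i|Z_iR_iY_i}\big)\leq2D',\\
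\sum_i\EE'(e_i^Y)^2
&\leq2\sum_i\EE'D\big(P'_{Y_i|Z^nR^nU^nY_{>i}}\big\|P_{Y_i|Z_iR_iU_i}\big)\leq2D'.
\end{align*}
The last step in each line is the chain rule for $D'$, in two different orders.

Both resampling maps contract the $\ell_1$ norm and fix $\pi'_Z\Gamma$. The signed
measure $\xi\equiv\pi'-\pi'_Z\Gamma$ has zero $Z$-marginal. Because $\widetilde W$
is nearly uniform,
$\|T_YT_U\xi\|_1=\|(T_U\xi)_{ZU}\|_1\leq\epsilon\|\xi\|_1$. It follows that
$e_i\leq e_i^U+e_i^Y+\epsilon e_i$. Thus $e_i\leq2(e_i^U+e_i^Y)$ and
$\sum_i\EE'e_i^2\leq32D'$. With
\[
\mathsf{u}_i\equiv\EE'D\big(P'_{U_i|\mathcal{G}_i}\big\|P_{U_i|R_{\leq i}}\big),\qquad
\mathsf{y}_i\equiv\EE'D\big(P'_{Y_i|\mathcal{G}_i}\big\|P_{Y_i|R_{\leq i}}\big),
\]
the estimate (\ref{eq:local}) becomes
\begin{equation}\label{eq:uy}
\sum_i\mathsf{u}_i\leq32c_1D'+c_1\epsilon^2\sum_i\mathsf{y}_i .
\end{equation}

\textit{Telescoping.} We finish with the sum identity of Csisz\'ar and K\"orner
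\cite{CK}. Let
\[
\mathsf{h}_j\equiv\EE'D\Big(P'_{U_{\leq j}Y_{>j}|R^n}\Big\|
\prod_{i\leq j}P_{U_i|R_{\leq i}}\prod_{i>j}P_{Y_i|R_{\leq i}}\Big).
\]
The chain rule gives $\mathsf{h}_j-\mathsf{u}_j=\mathsf{h}_{j-1}-\mathsf{y}_j$. We
have $\mathsf{h}_n=\mathsf{B}\geq0$, and $\mathsf{h}_0=\Sigma$ because
$P'_{R^nY^n}=P_{R^nY^n}$. Therefore
$\sum_i\mathsf{y}_i\leq\sum_i\mathsf{u}_i+\Sigma$.

The chain rule and convexity also give $\mathsf{B}\leq\sum_i\mathsf{u}_i$. Since
$c_1\epsilon^2\leq\frac12$, inequality (\ref{eq:uy}) implies
\[
\mathsf{B}\leq\sum_i\mathsf{u}_i\leq64c_1D'+2c_1\epsilon^2\Sigma .
\]
Substituting into (\ref{eq:AB}) gives
$\mathsf{A}(P')\leq34c_1D'+2c_1^2\epsilon^4\Sigma$.

\noindent\textit{Note on scope.} The abstract and introduction omit one restriction
that Section~\ref{sec:def} and the theorems impose: the output dimension equals the
input dimension $d$. All results of this article are claimed only for such
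channels.

\end{document}
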